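\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{The Critical Separation for Total Variation Recovery of Fibre Measures from Wigner D-Moments Is $N^{-1/2+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filbir and Schr\"oder proved that total variation minimization recovers real point masses on $SO(3)$ from their Wigner D-moments up to degree $N\ge20$, if the points are $\frac{36}{N+1}$ apart. We determine how far this extends to the second standard component of a crystallographic texture, the \emph{fibre}, which is the uniform measure on a closed geodesic.

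For real combinations of fibres, the critical separation in the Hausdorff distance is $N^{-1/2+o(1)}$. It is thus much larger than $N^{-1}$, and also larger than the order $N^{-3/4}$ given by counting parameters. Theorem \ref{thm:lower} gives, for $N\ge 20$, an explicit signed measure with separation at least $\frac1{40}((N+1)\log(N+1))^{-1/2}$ that is not recovered. Theorem \ref{thm:upper} shows, for each $\varepsilon\in(0,1)$ and all sufficiently large $N$, that a weighted total variation minimization recovers every real mixture of $N^{-1/2+\varepsilon}$-separated fibres and $N^{-1+\varepsilon}$-separated points. The example rests on Dirichlet's approximation theorem, the dual certificate on the Kakeya estimate of Wang and Zahl.
\end{abstract}

\section{Introduction}
In texture analysis, the orientations of the grains of a polycrystal are described by a measure on the rotation group $SO(3)$, which is commonly expanded in \emph{Wigner D-functions}, see \cite{Bunge}, \cite{Hielscher}. Sharp textures are modelled by two kinds of components \cite{Bunge}, \cite{Helming}. An \emph{ideal orientation} is a point mass. A \emph{fibre} consists of all rotations that map a given crystal direction to a given specimen direction, and carries the uniform measure. Points and fibres are exactly the cosets of the proper closed connected subgroups of $SO(3)$.

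For points, Filbir and Schr\"oder \cite{FS} showed that the moments up to degree $N\geq 20$ suffice for exact recovery by \emph{total variation} minimization, provided the separation is at least $\frac{36}{N+1}$, see also \cite{Schroeder}. There are about $N^3$ moments, so only the constant in this condition can be improved. In this paper we ask whether the class of measures can be enlarged instead, so that it includes fibres with unknown directions.

Let us recall what is known. The use of \emph{dual certificates} for the recovery of point masses goes back to de Castro and Gamboa \cite{Castro} and to Cand\`es and Fernandez-Granda \cite{CFG}, who proved that a separation of order $1/N$ is sufficient on the torus. A lower bound for the constant is given in \cite{DaCosta}. The same order suffices on the sphere \cite{BDF}, \cite{FSV}. This settles the case of fibres with one common, known crystal direction, since they correspond to points of the sphere. Convex methods for the super-resolution of lines in planar images were developed in \cite{Polisano}. Lines in the plane, like points, form a two-dimensional family. The fibres of $SO(3)$ form a four-dimensional family in a three-dimensional space, and we know of no earlier separation theorem for them. A $\delta$-separated family can have about $\delta^{-4}$ members, which gives the obvious necessary condition $\delta\geq cN^{-3/4}$.

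We show that, for real coefficients, the true exponent is $\frac12$. Recovery can fail at a separation of order $(N\log N)^{-1/2}$. At separation $N^{-1/2-\varepsilon}$, with $0<\varepsilon\le\frac12$ and $N$ large, all moments of a combination of fibres with total variation one can be as small as $\exp(-cN^{2\varepsilon})$, so that no other method is stable either. Conversely, for large $N$ the separation $N^{-1/2+\varepsilon}$ is sufficient, even if $N^{-1+\varepsilon}$-separated point masses are present. The fibres may intersect each other, and the points may lie on the fibres.

The example is a lattice of lines with alternating signs. Such lattices are standard extremal configurations in incidence geometry, see \cite{GK}, and the cancellation is related to the ghosts of discrete tomography \cite{Katz}. The positive result follows the Hermite interpolation scheme of \cite{CFG} and \cite{FS}, but with kernels that depend on the whole configuration and avoid the crowded parts of each fibre. That there is enough room for this follows from the volume estimate for unions of tubes by Wang and Zahl \cite{WZ}, which we use without proof. The special role of tubes whose spacing is the square root of their width appears earlier in the incidence bounds of Guth, Solomon and Wang \cite{GSW}.

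Section \ref{sec:setting} collects the geometry of fibres and states the results. Section \ref{sec:example} contains the example. The kernels are built in Section \ref{sec:kernels} and the certificate in Section \ref{sec:cert}. Section \ref{sec:concl} lists what remains open, and two geometric lemmas are proved in Appendix \ref{app}.

\section{Fibres and Exact Recovery}\label{sec:setting}

\subsection{Analysis on SO(3) and on the Space of Fibres}
Let $\omega(x)\in[0,\pi]$ be the rotation angle of $x\in SO(3)$, let $d(x,y)=\omega(y^{-1}x)$, and let $\vol$ be the Haar probability measure. We also represent rotations by unit quaternions $\pm x\in\R^4$, so that
\[
|\langle x,y\rangle|=\cos\tfrac{d(x,y)}2 .
\]
The Wigner D-functions of degree $l$ are the entries of the irreducible unitary representation $D^l$ of dimension $2l+1$. We write $\Pi_N$ for the real-valued functions in the span of those of degree at most $N$. Two real measures have the same moments up to degree $N$ if and only if they agree on $\Pi_N$. The space $\Pi_N$ is invariant under left and right translations and contains all real polynomials of degree at most $N$ in the matrix entries.

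For $h,r\in S^2$ the \emph{fibre} $\gamma(h,r)$ is the set $\{x\in SO(3):xh=r\}$. It is a closed geodesic of length $2\pi$, along which each $q\in\Pi_N$ is a trigonometric polynomial of degree at most $N$. In terms of quaternions, the fibres are the unit circles of the two-dimensional subspaces of $\R^4$. Since $\gamma(h,r)=\gamma(-h,-r)$, they form the manifold $\Gamma=(S^2\times S^2)/\pm$. Let $m_\gamma$ be the normalized arc length on $\gamma$, and let
\[
Rq(\gamma)=\int q\dx m_\gamma
\]
be the \emph{Radon transform}. A rotation $y$ lies in $\gamma(h,r)$ if and only if $yx^{-1}$ maps $xh$ to $r$. Hence
\begin{equation}\label{eq:dist}
\dist(x,\gamma(h,r))=\angle(xh,r).
\end{equation}
We denote the Hausdorff distance of two fibres by $d(\gamma,\gamma')$. A set of points, or of fibres, is \emph{$\delta$-separated} if distinct members have distance at least $\delta$.

\begin{lemma}\label{lem:two}
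Let $\gamma=\gamma(h,r)$ and $\gamma'=\gamma(h',r')$ be distinct, with the sign of $(h',r')$ chosen such that $\alpha=\angle(h,h')+\angle(r,r')\le\pi$. Then
\begin{enumerate}
\item[(i)] $d(\gamma,\gamma')=\alpha$,
\item[(ii)] $m_\gamma\{x:\dist(x,\gamma')\le\tau\}\le2\tau/\alpha$ for all $\tau>0$,
\item[(iii)] the function $\sin(\frac12\dist(\cdot,\gamma'))$ has Lipschitz constant at most $\alpha/4$ along $\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\phi_1=\angle(h,h')$ and $\phi_2=\angle(r,r')$. If $x(t)$, $|t|\le\pi$, runs through $\gamma$ at unit speed, then $x(t)h'$ turns about $r$ at the polar angle $\phi_1$. For a suitable starting point, \eqref{eq:dist} and the spherical law of cosines give
\[
\sin^2\tfrac{\dist(x(t),\gamma')}2=\sin^2\tfrac{\phi_1-\phi_2}2\cos^2\tfrac t2+\sin^2\tfrac\alpha2\sin^2\tfrac t2 .
\]
The largest distance is $\alpha$, and by symmetry (i) follows. If the distance is at most $\tau$, then $\frac\alpha\pi\cdot\frac{|t|}\pi\le\frac\tau2$, which gives (ii). The function in (iii) is the norm of the vector $(\sin\frac{\phi_1-\phi_2}2\cos\frac t2,\ \sin\frac\alpha2\sin\frac t2)$, whose derivative has norm at most $\alpha/4$.
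\end{proof}

The next lemma follows from the known singular values of $R$, see \cite{Hielscher}. We include the short argument.

\begin{lemma}\label{lem:inverse}
For $q\in\Pi_N$ we have $\|q\|_\infty\le\sqrt2\,(N+1)^2\|Rq\|_\infty$.
\end{lemma}
\begin{proof}
Write $q=\sum_{l\le N}q_l$ with $q_l(x)=\tr(C_lD^l(x))$. By Schur orthogonality, $\|q_l\|_2^2=\|C_l\|_F^2/(2l+1)$, and thus $\|q_l\|_\infty\le(2l+1)\|q_l\|_2$. The mean of $D^l$ over the rotations about $h$ is an orthogonal projection $P^l_h$ of rank one. By Schur's lemma, the mean of $P_h^l$ over $h\in S^2$ is $I/(2l+1)$. Now $Rq(\gamma(h,xh))=\sum_l\tr(P^l_hC_lD^l(x))$, and averaging the square over $x$ and $h$ yields
\[
\sum_{l\le N}\frac{\|q_l\|_2^2}{2l+1}\le\|Rq\|_\infty^2 .
\]
The claim follows from the Cauchy--Schwarz inequality and $\sum_{l\le N}(2l+1)^3\le2(N+1)^4$.
\end{proof}

\subsection{Exact Recovery of Points and Fibres}
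A real measure $\eta\in\mathcal M(\Gamma)$ defines the \emph{fibre measure} $R^*\eta=\int m_\gamma\dx\eta(\gamma)$ on $SO(3)$. Let $\cC\subset SO(3)$ and $\cF\subset\Gamma$ be finite sets, and let
\[
\mu^\star=\sum_{y\in\cC}c_y\delta_y,\qquad\eta^\star=\sum_{\gamma\in\cF}c_\gamma\delta_\gamma
\]
have real coefficients. We are given the moments of $\mu^\star+R^*\eta^\star$ up to degree $N$. With a weight $\lambda>0$, we minimize over $\mu\in\mathcal M(SO(3))$ and $\eta\in\mathcal M(\Gamma)$:
\begin{equation}\label{eq:mixed}
\min\ \|\mu\|_{TV}+\lambda\|\eta\|_{TV}\quad\text{subject to}\quad\mu+R^*\eta=\mu^\star+R^*\eta^\star\ \text{ on }\Pi_N .
\end{equation}
Without $\eta$ and $\eta^\star$, this is the problem studied in \cite{FS}. Without $\mu$ and $\mu^\star$, it becomes
\begin{equation}\label{eq:pure}
\min\ \|\eta\|_{TV}\quad\text{subject to}\quad R^*\eta=R^*\eta^\star\ \text{ on }\Pi_N .
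\end{equation}
If $(0,\eta^\star)$ is the unique solution of \eqref{eq:mixed} for some $\lambda$, then $\eta^\star$ is the unique solution of \eqref{eq:pure}. Our first result is the lower bound.

\begin{theorem}\label{thm:lower}
Let $N\ge1$ and $1\le k\le N+1$ be integers. There is a finitely supported $\eta^\star\in\mathcal M(\Gamma)$ with $\|\eta^\star\|_{TV}=1$, whose support is $\frac1{20\sqrt{k(N+1)}}$-separated, such that
\begin{equation}\label{eq:small}
\Big|\int Rq\dx\eta^\star\Big|\le2^{1-k}\|q\|_\infty\qquad\text{for all }q\in\Pi_N .
\end{equation}
For $N\ge20$ and a suitable $k$, the separation is at least
\[
\frac1{40\sqrt{(N+1)\log(N+1)}},
\]
the measure $\eta^\star$ does not solve \eqref{eq:pure}, and $(0,\eta^\star)$ does not solve \eqref{eq:mixed} for any $\lambda>0$.
\end{theorem}

The positive and the negative part of $\eta^\star$ give two nonnegative textures without a common fibre, whose moments differ by at most $2^{1-k}$. For $0<\varepsilon\le\frac12$ and large $N$, the choice $k=\lfloor N^{2\varepsilon}/800\rfloor$ gives the exponential instability at separation $N^{-1/2-\varepsilon}$ mentioned in the introduction. The second result shows that the exponent is sharp.

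\begin{theorem}\label{thm:upper}
For each $\varepsilon\in(0,1)$ there is an $N_0$ such that the following holds for $N\ge N_0$. If $\cF$ is $N^{-1/2+\varepsilon}$-separated and $\cC$ is $N^{-1+\varepsilon}$-separated, then $(\mu^\star,\eta^\star)$ is the unique solution of \eqref{eq:mixed} with $\lambda=N^{-\varepsilon/2}$.
\end{theorem}

\begin{corollary}
Let $\delta_N$ be the infimum of all $\delta$ such that every real $\eta^\star$ with $\delta$-separated support is the unique solution of \eqref{eq:pure}. Then $\delta_N=N^{-1/2+o(1)}$ as $N\to\infty$.
\end{corollary}

We prove Theorem \ref{thm:upper} under a weaker hypothesis, which is a spherical form of the non-clustering condition in \cite{WZ}.

\begin{definition}
Let $0<\rho\le1$. A set $\cF\subset\Gamma$ is \emph{$\rho$-spread} if, for all orthonormal $e_1,e_2\in\R^4$ and all $\rho\le a\le b$, the \emph{plank}
\[
P(a,b)=\{x\in SO(3):|\langle x,e_1\rangle|\le a,\ |\langle x,e_2\rangle|\le b\}
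\]
contains at most $ab/\rho^2$ fibres of $\cF$.
\end{definition}

The choice $a=b=1$ shows $\#\cF\le\rho^{-2}$. The choice $a=b=\rho$, with $e_1,e_2$ orthogonal to a fibre of $\cF$, shows that $\cF$ is $2\rho$-separated. In the other direction we have the following lemma, proved in Appendix \ref{app}.

\begin{lemma}\label{lem:spread}
There is an absolute constant $C_0$ such that, for $0<\rho\le1$, every $C_0\sqrt\rho$-separated set of fibres is $\rho$-spread.
\end{lemma}

\begin{theorem}\label{thm:cert}
For each $\varepsilon\in(0,1)$ there is an $N_0$ such that the following holds for $N\ge N_0$, with $\rho=N^{-1+\varepsilon}$ and $\lambda=N^{-\varepsilon/2}$. Let $\cC$ be $\rho$-separated and let $\cF$ be $\rho$-spread. Then for every $u:\cC\cup\cF\to\{-1,1\}$ there is a \emph{dual certificate} $q\in\Pi_N$ with
\begin{align*}
q&=u\ \text{ on }\cC, & |q|&<1\ \text{ on }SO(3)\setminus\cC,\\
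Rq&=\lambda u\ \text{ on }\cF, & |Rq|&<\lambda\ \text{ on }\Gamma\setminus\cF .
\end{align*}
Consequently $(\mu^\star,\eta^\star)$ is the unique solution of \eqref{eq:mixed}.
\end{theorem}

The last assertion follows by the usual argument, see \cite{Castro}, \cite{CFG}. If $u$ carries the signs of the coefficients, every feasible pair satisfies
\[
\|\mu^\star\|_{TV}+\lambda\|\eta^\star\|_{TV}=\int q\dx\mu+\int Rq\dx\eta\le\|\mu\|_{TV}+\lambda\|\eta\|_{TV}.
\]
Equality forces $\mu$ and $\eta$ to be supported on $\cC$ and $\cF$. The coefficient vector of $(\mu-\mu^\star,\lambda(\eta-\eta^\star))$ is then orthogonal to all sign vectors, and so it vanishes.

Since $N^{-1/2+\varepsilon}=N^{\varepsilon/2}\sqrt\rho$, Theorem \ref{thm:upper} follows from Theorem \ref{thm:cert} and Lemma \ref{lem:spread}. It remains to construct the example and the certificate.

\section{A Lattice of Fibres with Small Moments}\label{sec:example}
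In this section $n=N+1$, and $q\in\Pi_N$ satisfies $\|q\|_\infty\le1$. As is customary in projective integral geometry \cite{GGG}, we extend $q$ to $\R^4\setminus\{0\}$ by
\[
\tilde q(x)=|x|^{-2}q(x/|x|).
\]
For $A\in\R^{2\times2}$ let $\gamma_A$ be the fibre given by the plane $\{(z,Az):z\in\R^2\}$. The map $z\mapsto(z,Az)$ multiplies areas by $J(A)=\det(I+A^TA)^{1/2}$. With $z_\theta=(\cos\theta,\sin\theta)$, the polar angle $\phi$ in this plane therefore obeys $|(z_\theta,Az_\theta)|^2\dx\phi=J(A)\dx\theta$. Hence
\begin{equation}\label{eq:john}
Rq(\gamma_A)=\frac{J(A)}{2\pi}\int_0^{2\pi}\tilde q(z_\theta,Az_\theta)\dx\theta .
\end{equation}
We will let $A$ run through a lattice. For each $\theta$ there is a short lattice vector that reverses the sign of the coefficient and almost preserves $Az_\theta$. This gives cancellation for each $\theta$ separately. To iterate it we need bounds for higher derivatives.

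\begin{lemma}\label{lem:deriv}
Let $x(t)$ be a straight line in $\R^4$, traversed at unit speed, with $|x(t)|\ge1$ for all $t$. Then $g(t)=\tilde q(x(t))$ satisfies $|g^{(j)}(t)|\le(9n)^j$ for $0\le j\le n$.
\end{lemma}
\begin{proof}
The case $j=0$ is clear. After a shift of $t$ we have $x(t)=ae_1+te_2$ with orthonormal $e_1,e_2$ and $a\ge1$. For $t=a\tan\phi$,
\[
g(t)=a^{-2}\cos^2\phi\;q(e_1\cos\phi+e_2\sin\phi).
\]
This is a trigonometric polynomial of degree at most $n$ in $2\phi$, bounded by one. So $g$ is a Laurent polynomial in $\zeta=\e^{2i\phi}=\frac{a+it}{a-it}$. By the maximum principle, $|g(t)|\le\max(|\zeta|,|\zeta|^{-1})^n$ for complex $t\neq\pm ia$. For $j\ge1$ and $|\operatorname{Im}t|\le b:=\frac j{2n+j}$ we obtain
\[
|g(t)|\le\Big(\frac{1+b}{1-b}\Big)^n=\Big(1+\frac jn\Big)^n\le\e^j .
\]
For real $t$, Cauchy's estimate gives $|g^{(j)}(t)|\le j!\,\e^jb^{-j}\le(\e(2n+j))^j\le(9n)^j$.
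\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The measure.} Put
\[
Q=\Big\lceil\tfrac32\sqrt{n/k}\Big\rceil\le\tfrac52\sqrt{n/k},\qquad\delta=\frac1{8kQ}\ge\frac1{20\sqrt{kn}} .
\]
Let $w_1$ be the uniform probability distribution on the integer $2\times2$ matrices with entries in $\{0,\dots,8Q-1\}$, and let $w$ be its $k$-fold convolution power. For $B\in\Z^{2\times2}$ let $A_B$ be the matrix with entries $\delta B_{ij}-\frac12$. We define
\[
\eta=\sum_{B\in\Z^{2\times2}}(-1)^{\tr B}\,\frac{w(B)}{J(A_B)}\,\delta_{\gamma_{A_B}},\qquad\eta^\star=\frac{\eta}{\|\eta\|_{TV}} .
\]
If $w(B)\ne0$, the entries of $A_B$ lie in $[-\frac12,\frac12]$. Thus $\|A_B\|_F\le1$ and $J(A_B)\le1+\frac12\|A_B\|_F^2\le\frac32$. It follows that $\|\eta\|_{TV}\ge\frac23$.

\emph{Separation.} Let $A\ne A'$ be two of these matrices, and choose a coordinate vector $z$ with $|(A-A')z|\ge\delta$. The map $(z',y)\mapsto y-A'z'$ vanishes on the plane of $\gamma_{A'}$ and has norm at most $\sqrt2$. Also $|(z,Az)|\le\sqrt2$. So the unit vector $x$ in the direction of $(z,Az)$ has Euclidean distance at least $\delta/2$ from that plane. This distance equals $\sin(\frac12\dist(x,\gamma_{A'}))$, and hence $d(\gamma_A,\gamma_{A'})\ge\delta$.

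\emph{Cancellation.} By \eqref{eq:john}, $\int Rq\dx\eta$ is the mean over unit vectors $z\in\R^2$ of
\[
S(z)=\sum_B(-1)^{\tr B}w(B)g(B),\qquad g(B)=\tilde q(z,A_Bz).
\]
Fix $z$, and apply Dirichlet's theorem to the quotient of its coordinates that has modulus at most one. This gives a nonzero $v\in\Z^2$ with $|v_1|,|v_2|\le Q$ and $|\langle v,z\rangle|\le1/Q$. After dividing by the greatest common divisor, some coordinate $v_i$ is odd. Let $V$ be the matrix whose $i$-th row is $v$ and whose other row is zero. Then
\[
\tr V\ \text{ is odd},\qquad|Vz|\le1/Q .
\]
Write $\Delta f(B)=f(B+V)-f(B)$. We have $\|\Delta w_1\|_1\le\frac{2(|v_1|+|v_2|)}{8Q}\le\frac12$. Placing each difference on its own convolution factor gives
\[
\|\Delta^jw\|_1\le2^{-j},\qquad0\le j\le k .
\]
The points $(z,A_{B+jV}z)$, $j\in\Z$, are equally spaced on a line in $\{z\}\times\R^2$, with step at most $\delta/Q$. Lemma \ref{lem:deriv} and $Q^2\ge\frac{9n}{4k}$ give
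\[
\|\Delta^jg\|_\infty\le\Big(\frac{9n\delta}Q\Big)^j=\Big(\frac{9n}{8kQ^2}\Big)^j\le2^{-j},\qquad0\le j\le k .
\]
Since $\tr V$ is odd, $\sum_B(-1)^{\tr B}\Delta f(B)=-2\sum_B(-1)^{\tr B}f(B)$ for finitely supported $f$. We use this $k$ times and then apply the Leibniz rule for differences:
\[
|S(z)|\le2^{-k}\|\Delta^k(wg)\|_1\le2^{-k}\sum_{j=0}^k\binom kj\|\Delta^jw\|_1\|\Delta^{k-j}g\|_\infty\le2^{-k}.
\]
Together with $\|\eta\|_{TV}\ge\frac23$, this proves \eqref{eq:small}.

\emph{Failure of recovery.} Let $N\ge20$ and $k=\lceil\log_2(4n^2)\rceil$. Then $k\le3+2\log_2n\le4\log n\le n$, which gives the stated separation. By \eqref{eq:small} and Lemma \ref{lem:inverse}, integration against $\eta^\star$ is a functional of norm at most $\sqrt2\,n^22^{1-k}<\frac34$ on the subspace $R\Pi_N$ of $C(\Gamma)$. By the theorems of Hahn--Banach and Riesz, it is represented by some $\eta'\in\mathcal M(\Gamma)$ with $\|\eta'\|_{TV}<\frac34$. Then $\eta'$ is feasible for \eqref{eq:pure}, the pair $(0,\eta')$ is feasible for \eqref{eq:mixed}, and both have a smaller cost than the true measure.
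\end{proof}

\section{Localized Kernels}\label{sec:kernels}
We turn to Theorem \ref{thm:cert}. Fix $\varepsilon\in(0,1)$ and an integer $s$ such that $p=2s-5$ satisfies $(p-1)\varepsilon\ge40$. In Sections \ref{sec:kernels} and \ref{sec:cert}, the letters $c$ and $C$ denote positive constants that depend only on $\varepsilon$, and $N$ is large in terms of $\varepsilon$.

We treat points and fibres together. Let $\Omega$ be the disjoint union of $SO(3)$ and $\Gamma$, with infinite distance between the two parts. For $q\in\Pi_N$ define a function on $\Omega$ by
\[
Tq=q\ \text{ on }SO(3),\qquad Tq=\lambda^{-1}Rq\ \text{ on }\Gamma .
\]
The set $X=\cC\cup\cF\subset\Omega$ is $\rho$-separated. We look for $f\in T\Pi_N$ with $f=u$ on $X$ and $|f|<1$ elsewhere.

The group $SO(3)\times SO(3)$ acts isometrically on $\Omega$ by $x\mapsto g_2xg_1^{-1}$ and $\gamma(h,r)\mapsto\gamma(g_1h,g_2r)$. For $Z\in\mathfrak{so}(3)\times\mathfrak{so}(3)$ let $|Z|$ be the sum of the angular speeds of its two components. We put $Y_Zf(\xi)=\frac{\mathrm d}{\mathrm dt}f(\e^{tZ}\xi)|_{t=0}$ and
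\[
[f](\xi)=\max\big\{N^{-j}|Y_{Z_1}\cdots Y_{Z_j}f(\xi)|:\ 0\le j\le3,\ |Z_1|,\dots,|Z_j|\le1\big\}.
\]
The operators $Y_Z$ preserve $\Pi_N$ and commute with $R$, so they preserve $T\Pi_N$. On $SO(3)$, the operator $Y_Z$ is a sum of two derivatives along fibres. Bernstein's inequality for trigonometric polynomials therefore gives
\begin{equation}\label{eq:bernstein}
\|Y_Zq\|_\infty\le N|Z|\,\|q\|_\infty,\qquad q\in\Pi_N .
\end{equation}

We start with a radially decreasing kernel. Let $L=\lfloor N/s\rfloor$, and let $F$ be the polynomial of degree $L-1$ with $F(\sin^2\frac t2)=\big(\frac{\sin(Lt/2)}{L\sin(t/2)}\big)^2$. Define
\[
\psi(v)=\frac{\int_v^1F(t)^s\dx t}{\int_0^1F(t)^s\dx t},\qquad\sigma_y(x)=\psi\Big(\sin^2\frac{d(x,y)}2\Big).
\]
Since $\deg\psi\le N$ and $\sin^2\frac{d(x,y)}2=\frac14(3-\tr(y^{-1}x))$, we have $\sigma_y\in\Pi_N$.

\begin{lemma}\label{lem:kernel}
We have $\sigma_y(y)=1$ and, with $d=d(x,y)$,
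\begin{equation}\label{eq:sigma}
0\le\sigma_y(x)\le1-c\min(1,N^2d^2),\qquad[\sigma_y](x)\le C(1+Nd)^{-p}.
\end{equation}
The value $R\sigma_y(\gamma)=\kappa(a)$ depends only on $a=\dist(y,\gamma)$. It satisfies $c/N\le\kappa(0)\le C/N$ and
\begin{equation}\label{eq:kappa}
0\le\frac{\kappa(a)}{\kappa(0)}\le1-c\min(1,N^2a^2),\qquad[R\sigma_y](\gamma)\le\frac CN(1+Na)^{1-p}.
\end{equation}
\end{lemma}
\begin{proof}
On $[0,1]$ we have $0\le F(v)\le\min(1,\frac1{L^2v})$, and $F(v)\ge4/\pi^2$ for $v\le N^{-2}$. So the denominator of $\psi$ is of order $N^{-2}$. The function $\psi$ decreases from $1$ to $0$, with $|\psi'|\le CN^2$ on $[0,1]$ and $-\psi'\ge cN^2$ on $[0,N^{-2}]$. Moreover $\psi(v)\le C(N^2v)^{1-s}$. This proves \eqref{eq:sigma} apart from the bounds for the derivatives.

Regard $v=\sin^2\frac d2$ and $\Phi=F(v)$ as functions of $x$. Then $v\in\Pi_1$ and $\Phi\in\Pi_N$ take values in $[0,1]$. Let all $Z$ have norm at most one. By \eqref{eq:bernstein}, derivatives of $\Phi^s$ of order $i\le2$ are bounded by $CN^i\Phi^{s-2}$, and all derivatives of $v$ are bounded by one. In addition $|Y_Zv|\le d$. The derivative $Y_Z\sigma_y$ is $\Phi^sY_Zv$ times a constant of modulus at most $CN^2$. Hence the derivatives of $\sigma_y$ of order $j\in\{1,2,3\}$ are bounded by
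\[
CN^2\Phi^{s-2}(N^{j-1}d+N^{j-2})\le CN^j(1+Nd)^{5-2s}.
\]

Now let $x(t)$, $|t|\le\pi$, run through $\gamma$ at unit speed, with $x(0)$ nearest to $y$. Orthogonal projection in $\R^4$ gives $\cos\frac{d(x(t),y)}2=\cos\frac a2\cos\frac t2$. In particular $d(x(t),y)\ge\max(a,|t|)$, so that
\begin{equation}\label{eq:lineint}
\int(1+Nd(x,y))^{-p}\dx m_\gamma(x)\le\frac CN(1+Na)^{1-p}.
\end{equation}
As $R$ commutes with $Y_Z$, this gives the second bound in \eqref{eq:kappa} and $\kappa(0)\le C/N$. Furthermore,
\[
\kappa(a)=\frac1{2\pi}\int_{-\pi}^\pi\psi\big(\sin^2\tfrac t2+\sin^2\tfrac a2\cos^2\tfrac t2\big)\dx t
\]
is nonnegative and decreasing, and $|\psi'|\le CN^2$ gives $\kappa(0)\ge c/N$. For $a,|t|\le1/N$ the argument of $\psi$ lies in $[0,N^{-2}]$. Hence $\kappa(0)-\kappa(a)\ge cNa^2$ for $a\le1/N$, and monotonicity completes the proof.
\end{proof}

The obvious kernel for a fibre $\gamma$ is the mean of $R\sigma_y/\kappa(0)$ over $y\in\gamma$. It is at least $c/N$ on every fibre that meets $\gamma$. One fibre can be met by about $\delta^{-3}$ members of a $\delta$-separated family. So the off-diagonal sums of these kernels can be large unless $\delta$ is at least of order $N^{-1/3}$. To reach the exponent $\frac12$ we average only over a part of $\gamma$. It is supplied by the following lemma, which is deduced from \cite{WZ} in Appendix \ref{app}.

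\begin{lemma}\label{lem:partition}
Let $\beta>0$, let $\rho$ be sufficiently small in terms of $\beta$, and let $\cF$ be $\rho$-spread. Then there are a partition of $\cF$ into at most $1+2\log_2(1/\rho)$ classes and Borel sets $E_\gamma\subset\gamma$ with $m_\gamma(E_\gamma)\ge\frac12$, such that each point of $E_\gamma$ lies within distance $\rho$ of at most $\rho^{-\beta}$ fibres from the class of $\gamma$.
\end{lemma}

This is a statement about the members of $\cF$ only, whereas the certificate has to be bounded on all of $\Gamma$. The next lemma makes the transition.

\begin{lemma}\label{lem:crossing}
Let $\cF'\subset\Gamma$ be finite, and let $E_\gamma\subset\gamma$, $\gamma\in\cF'$, be Borel sets, each point of which lies within distance $\rho$ of at most $\Lambda$ fibres of $\cF'$. Then for $0<\tau\le\rho/8$ and every $\gamma'\in\Gamma$,
\[
\sum_{\gamma\in\cF',\ d(\gamma,\gamma')\ge\rho/2}m_\gamma\{y\in E_\gamma:\dist(y,\gamma')\le\tau\}\le8\pi\Lambda\frac\tau\rho .
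\]
\end{lemma}
\begin{proof}
Keep only those $\gamma$ in the sum for which the set is not empty. Choose a point $y_\gamma$ in it, and a point $z_\gamma\in\gamma'$ with $d(y_\gamma,z_\gamma)\le\tau$. Let $\alpha_\gamma=d(\gamma,\gamma')$, and let $I_\gamma$ be the closed arc of $\gamma'$ with centre $z_\gamma$ and length $\rho/\alpha_\gamma\le2$. For $z\in I_\gamma$, Lemma \ref{lem:two}(iii) gives
\[
\dist(z,\gamma)\le\pi\sin\frac{\dist(z,\gamma)}2\le\pi\Big(\frac\tau2+\frac\rho8\Big)\le\rho-\tau .
\]
So if $I_\gamma$ contains a centre $z_{\gamma_1}$, then $\gamma$ passes within $\rho$ of $y_{\gamma_1}\in E_{\gamma_1}$. Hence each centre lies in at most $\Lambda$ arcs.

Let $z\in\gamma'$ be arbitrary, and consider the arcs that contain $z$ and have their centre on a given side of $z$. The nearest of these centres lies in all of these arcs. Therefore $z$ lies in at most $2\Lambda$ arcs, and $\sum_\gamma\rho/\alpha_\gamma\le4\pi\Lambda$. By Lemma \ref{lem:two}(ii), the sum in question is at most $\sum_\gamma2\tau/\alpha_\gamma$.
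\end{proof}

We apply Lemma \ref{lem:partition} with $\beta=\varepsilon/8$. There are at most $C\log N$ classes, and each satisfies the hypothesis of Lemma \ref{lem:crossing} with $\Lambda=N^{\varepsilon/8}$. Let $w_\gamma$ be the restriction of $m_\gamma$ to $E_\gamma$, normalized to mass one, so that $w_\gamma\le2m_\gamma$. Our \emph{interpolation kernels} are the following elements of $T\Pi_N$:
\[
K_y=T\sigma_y\quad(y\in\cC),\qquad K_\gamma=\frac\lambda{\kappa(0)}\int T\sigma_y\dx w_\gamma(y)\quad(\gamma\in\cF).
\]
For $\xi\in X$ let $B_\xi=\{\zeta\in\Omega:d(\xi,\zeta)<\rho/2\}$. These balls are disjoint.

\begin{lemma}\label{lem:sums}
For $\xi\in X$ and $\zeta\in B_\xi$ we have
\begin{equation}\label{eq:near}
K_\xi(\xi)=1,\qquad0\le K_\xi(\zeta)\le1-c\min(1,N^2d(\xi,\zeta)^2),\qquad[K_\xi](\zeta)\le C .
\end{equation}
For every $\zeta\in\Omega$ we have, with $\theta=N^{-\varepsilon/4}$,
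\begin{equation}\label{eq:far}
\sum_{\xi\in X,\ \zeta\notin B_\xi}[K_\xi](\zeta)\le C\theta .
\end{equation}
\end{lemma}
\begin{proof}
For $x\in SO(3)$ and $\gamma'\in\Gamma$, Lemma \ref{lem:kernel} gives
\begin{align}
[K_y](x)&\le C(1+Nd(x,y))^{-p},\label{eq:pp}\\
[K_y](\gamma')&\le\frac C{\lambda N}(1+N\dist(y,\gamma'))^{1-p},\label{eq:pf}\\
[K_\gamma](x)&\le C\lambda N\int(1+Nd(x,y))^{-p}\dx w_\gamma(y),\label{eq:fp}\\
[K_\gamma](\gamma')&\le C\int(1+N\dist(y,\gamma'))^{1-p}\dx w_\gamma(y).\label{eq:ff}
\end{align}
For points, \eqref{eq:near} is contained in \eqref{eq:sigma}. For fibres, $K_\gamma(\gamma')$ is the $w_\gamma$-mean of $\kappa(\dist(y,\gamma'))/\kappa(0)$, so $K_\gamma(\gamma)=1$. By Lemma \ref{lem:two}(ii), the points $y$ with $\dist(y,\gamma')\ge d(\gamma,\gamma')/8$ have $w_\gamma$-measure at least $\frac12$. Thus \eqref{eq:near} follows from \eqref{eq:kappa} and \eqref{eq:ff}.

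To prove \eqref{eq:far}, put $\tau=N^{-1+\varepsilon/8}$, so that $\tau\le\rho/8$ and $(N\tau)^{1-p}\le N^{-5}$. We have $\#X\le CN^3$, and the prefactors in \eqref{eq:pp}--\eqref{eq:ff} are at most $CN$. So all $y$ at distance more than $\tau$ from $x$, respectively $\gamma'$, contribute at most $C/N$ in total. We estimate the remaining contributions.

\emph{Points, evaluated at $x$.} Nothing remains, since $x\notin B_y$ implies $d(x,y)>\tau$.

\emph{Points, evaluated at $\gamma'$.} At most $C/\rho$ points of $\cC$ lie within $\tau$ of $\gamma'$, because their nearest points on $\gamma'$ are $\rho/2$-separated. They contribute at most $C/(\lambda N\rho)=CN^{-\varepsilon/2}$.

\emph{Fibres, evaluated at $x$.} Consider the fibres of one class for which $E_\gamma$ has a point within $\tau$ of $x$. They all pass within $2\tau\le\rho$ of any one such point, so there are at most $\Lambda$ of them. By \eqref{eq:fp} and \eqref{eq:lineint}, each contributes at most $C\lambda$. The total is at most $C\lambda\Lambda\log N=CN^{-3\varepsilon/8}\log N$.

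\emph{Fibres, evaluated at $\gamma'$.} By \eqref{eq:ff} and Lemma \ref{lem:crossing}, the total is at most $C\Lambda\frac\tau\rho\log N=CN^{-3\varepsilon/4}\log N$.

Each of these bounds is at most $C\theta$.
\end{proof}

\section{Construction of the Dual Certificate}\label{sec:cert}
With Lemma \ref{lem:sums} at hand, we can follow the scheme of \cite{CFG} and \cite{FS}.

\subsection{Solution of the Interpolation Problem}
For $\xi\in SO(3)$ let $\mathfrak p_\xi=\{0\}\times\mathfrak{so}(3)$. For $\xi=\gamma(h,r)$ let $\mathfrak p_\xi$ be the space of pairs of infinitesimal rotations whose axes are perpendicular to $h$ and to $r$, respectively. In both cases, using Lemma \ref{lem:two}(i) for fibres, we have
\begin{equation}\label{eq:exp}
B_\xi=\{\e^Z\xi:Z\in\mathfrak p_\xi,\ |Z|<\rho/2\},\qquad d(\xi,\e^Z\xi)=|Z|\ \text{ for these }Z .
\end{equation}
We look for $a_\xi\in\R$ and $Z_\xi\in\mathfrak p_\xi$ such that
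\[
f=\sum_{\xi\in X}\Big(a_\xi K_\xi+\frac1NY_{Z_\xi}K_\xi\Big)\in T\Pi_N
\]
satisfies the Hermite conditions
\begin{equation}\label{eq:hermite}
f(\xi)=u(\xi),\qquad\tfrac1NY_Zf(\xi)=0\qquad(\xi\in X,\ Z\in\mathfrak p_\xi).
\end{equation}

\begin{lemma}\label{lem:solve}
For large $N$, the system \eqref{eq:hermite} has a solution with $|a_\xi-u(\xi)|\le C\theta$ and $|Z_\xi|\le C\theta$ for all $\xi\in X$.
\end{lemma}
\begin{proof}
The left-hand sides of \eqref{eq:hermite} define a linear map from $\bigoplus_\xi(\R\oplus\mathfrak p_\xi)$ to $\bigoplus_\xi(\R\oplus\mathfrak p_\xi^*)$. On both spaces we take the maximum of the norms of the components. By \eqref{eq:near}, $K_\xi$ has a local maximum at $\xi$, so its first derivatives vanish there. The diagonal block at $\xi$ is therefore
\[
(a,Z)\mapsto(a,H_\xi(\cdot,Z)),\qquad H_\xi(Z',Z)=N^{-2}Y_{Z'}Y_ZK_\xi(\xi).
\]
By \eqref{eq:near} and \eqref{eq:exp}, $H_\xi(Z,Z)\le-c|Z|^2$ on $\mathfrak p_\xi$. So the block diagonal part has an inverse of norm at most $C$, and it maps $(u,0)$ to $(u,0)$. By \eqref{eq:far}, the off-diagonal part has norm at most $C\theta$. Since $\theta\to0$ as $N\to\infty$, a Neumann series gives the claim.
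\end{proof}

\subsection{Bound for the Interpolant}
\begin{lemma}\label{lem:bound}
For large $N$, the function $f$ of Lemma \ref{lem:solve} satisfies $|f|<1$ on $\Omega\setminus X$.
\end{lemma}
\begin{proof}
Outside the balls $B_\xi$, the estimate \eqref{eq:far} gives $|f|\le C\theta<1$. On $B_\xi$ consider $g=f-u(\xi)K_\xi$. By Lemmas \ref{lem:sums} and \ref{lem:solve},
\[
|g|\le C\theta,\qquad|Y_ZY_Zg|\le C\theta N^2|Z|^2\qquad\text{on }B_\xi .
\]
Moreover, $g(\xi)=0$ and $Y_Zg(\xi)=0$ for $Z\in\mathfrak p_\xi$. Write $\zeta\in B_\xi$ as $\e^Z\xi$ according to \eqref{eq:exp}. Taylor's formula along $\e^{tZ}\xi$, $0\le t\le1$, gives $|g(\zeta)|\le C\theta\min(1,N^2d(\xi,\zeta)^2)$. With \eqref{eq:near} we obtain
\[
|f(\zeta)|\le1-(c-C\theta)\min(1,N^2d(\xi,\zeta)^2).
\]
This is less than one for $\zeta\ne\xi$ and large $N$.
\end{proof}

Writing $f=Tq$ gives the certificate of Theorem \ref{thm:cert}, and with it Theorem \ref{thm:upper}.

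\section{Conclusion and Outlook}\label{sec:concl}
Exact recovery from Wigner D-moments extends from points to real combinations of points and fibres, but the separation that the fibres need in the worst case is $N^{-1/2+o(1)}$. Below this exponent the obstruction lies in the data, which can be exponentially small.

Several questions remain open. The lower bound has explicit constants, while $N_0(\varepsilon)$ depends on the constants in \cite{WZ} and is not made explicit. We do not know whether the factor $N^\varepsilon$ can be replaced by a power of $\log N$. Our condition on the points is stronger than that of \cite{FS} by a factor of order $N^\varepsilon$, and we do not know whether the presence of fibres makes any loss necessary. Finally, the failure of exact recovery is shown for signed measures. For nonnegative ones, Theorem \ref{thm:lower} gives only the instability.

\appendix
\section{Proofs of the Geometric Lemmas}\label{app}
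Here $c$ and $C$ denote positive absolute constants.

\subsection{Proof of Lemma \ref{lem:spread}}
Let $\cF$ be $\delta$-separated, and consider a plank $P(a,b)$. It does not change if $a$ and $b$ are replaced by their minima with $1$, so we may assume $\rho\le a\le b\le1$. Regard $e_1$ and $e_2$ as rotations. Their distance is $\pi$, so $e_1^{-1}e_2$ is a half-turn about some axis $h_0\in S^2$. By \eqref{eq:dist},
\[
\max_{x\in\gamma(h,r)}|\langle x,e_i\rangle|=\cos\frac{\angle(e_ih,r)}2=\frac{|e_ih+r|}2 .
\]
If $\gamma(h,r)\subset P(a,b)$, then $|e_1h+r|\le2a$ and $2|h\times h_0|=|e_1h-e_2h|\le4b$. For a suitable sign of $(h,r)$ this gives
\[
\angle(h,h_0)\le\pi b,\qquad\angle(r,-e_1h)\le\pi a .
\]
By Lemma \ref{lem:two}(i), two such fibres have distance at most $6\pi b$. So for $6\pi b<\delta$ the plank contains at most $1\le ab/\rho^2$ fibre of $\cF$.

Otherwise, cover the possible $h$ by at most $C(b/\delta)^2$ sets of diameter at most $\delta/4$. For each of them, cover the possible $r$ by at most $C(1+a/\delta)^2$ such sets. Each pair of sets accounts for at most one fibre of $\cF$. Since $b\le1\le a/\rho$ and $ab\le1$, the number of fibres in the plank is at most
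\[
C\Big(\frac{b^2}{\delta^2}+\frac{a^2b^2}{\delta^4}\Big)\le C\Big(\frac\rho{\delta^2}+\frac{\rho^2}{\delta^4}\Big)\frac{ab}{\rho^2}.
\]
This is at most $ab/\rho^2$ if $\delta\ge C_0\sqrt\rho$ and $C_0$ is large enough.\qed

\subsection{Proof of Lemma \ref{lem:partition}}
A \emph{$\delta$-tube} is the $\delta$-neighbourhood of a unit segment in $\R^3$, and $|\cdot|$ denotes the Lebesgue measure of a set.

\begin{theorem}[{Wang and Zahl \cite[Theorem 1.2]{WZ}}]\label{thm:wz}
Given $\beta>0$, there are $K>1$ and $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $T_1,\dots,T_M$ be distinct $\delta$-tubes in the unit ball, at most $100ab\delta^{-2}$ of which lie in any one rectangular box with side lengths $a$, $b$, $2$. If $W_i\subset T_i$ are measurable sets with $|W_i|\ge t|T_i|$ for some $t>0$, then
\[
\Big|\bigcup_iW_i\Big|\ge\delta^\beta t^K\sum_i|T_i| .
\]
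\end{theorem}

We first carry this estimate over to the rotation group.

\begin{lemma}\label{lem:volume}
Let $\beta>0$, let $\rho$ be sufficiently small in terms of $\beta$, and let $\cF$ be $\rho$-spread. If $G_\gamma\subset\gamma$ are Borel sets with $m_\gamma(G_\gamma)\ge\frac12$, then the $\rho$-neighbourhood $U$ of $\bigcup_{\gamma\in\cF}G_\gamma$ satisfies $\vol(U)\ge\rho^{2+\beta}\,\#\cF$.
\end{lemma}
\begin{proof}
We use the chart $\chi(x)=(x_1,x_2,x_3)/x_0$ in quaternion coordinates. It maps fibres to straight lines. Its inverse is $2$-Lipschitz, and the Haar measure has a density that is bounded below on the unit ball. Let $O$ be the preimage of the open ball of radius $\frac14$ about the origin. A fixed number of left translates of $O$ cover $SO(3)$, and translations act orthogonally on $\R^4$, so they map planks to planks. After a translation, and after passing to a subfamily with at least $c\,\#\cF$ members, we may therefore assume $m_\gamma(G_\gamma\cap O)\ge c$ for all $\gamma$.

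Let $z_\gamma$ be the point of the line $\chi(\gamma)$ nearest to the origin, and let $v_\gamma$ be a unit vector along this line. The unit segment on it with centre $z_\gamma$ contains $\chi(\gamma\cap O)$. Let $T_\gamma$ be the $\delta$-tube about this segment, where $\delta=\rho/4$. It lies in the unit ball.

We check the hypothesis of Theorem \ref{thm:wz}. Consider a box with sides $a\le b$ and $2$ that contains at least one tube, so that $a\ge\delta$. Let $n_1,n_2$ be unit vectors along the first two sides, and let $z$ be a point of the box with $|z|\le1$. The vectors $\ell_i=(-\langle n_i,z\rangle,n_i)\in\R^4$ satisfy $1\le|\ell_i|\le\sqrt2$. The plane of $\gamma$ has the orthogonal basis $(1,z_\gamma)$, $(0,v_\gamma)$, with norms at least one. If $T_\gamma$ lies in the box, the inner products of these two vectors with $\ell_1$ are at most $a$ in modulus, and those with $\ell_2$ are at most $b$. Hence
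\[
|\langle x,\ell_1\rangle|\le\sqrt2\,a,\qquad|\langle x,\ell_2\rangle|\le\sqrt2\,b\qquad(x\in\gamma).
\]
Let $e_1,e_2$ arise from $\ell_1,\ell_2$ by the Gram--Schmidt process. The vector $\ell_2-\langle\ell_2,e_1\rangle e_1$ has inner product one with $(0,n_2)$, so its norm is at least one. It follows that $|\langle x,e_1\rangle|\le\sqrt2a$ and $|\langle x,e_2\rangle|\le\sqrt2b+2a$ on $\gamma$. Thus $\gamma\subset P(4a,4b)$, and the box contains at most $16ab/\rho^2=ab\delta^{-2}$ tubes.

Let $W_\gamma\subset T_\gamma$ be the union of the discs of radius $\delta$ that are perpendicular to $v_\gamma$ and have their centre in $\chi(G_\gamma\cap O)$. Then $|W_\gamma|\ge c|T_\gamma|$ and $\chi^{-1}(W_\gamma)\subset U$. Theorem \ref{thm:wz} with $\beta/2$ gives $\vol(U)\ge c_\beta\,\rho^{2+\beta/2}\,\#\cF$ with some $c_\beta>0$. For small $\rho$ this implies the claim.
\end{proof}

Now let $\cF'$ be a nonempty subset of $\cF$. For $\gamma\in\cF'$ let $G_\gamma$ be the closed set of those points of $\gamma$ that lie within $\rho$ of more than $\rho^{-\beta}$ fibres of $\cF'$. Put
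\[
\cF''=\{\gamma\in\cF':m_\gamma(G_\gamma)>\tfrac12\},
\]
and let $U$ be the $\rho$-neighbourhood of $\bigcup_{\gamma\in\cF''}G_\gamma$. Each point of $U$ lies within $2\rho$ of more than $\rho^{-\beta}$ fibres of $\cF'$. By \eqref{eq:dist}, the $2\rho$-neighbourhood of a fibre has Haar measure $\sin^2\rho\le\rho^2$. Subsets of $\cF$ are $\rho$-spread, so Lemma \ref{lem:volume} with $\beta/2$ yields
\[
\rho^{2+\beta/2}\,\#\cF''\le\vol(U)\le\rho^{2+\beta}\,\#\cF' .
\]
For small $\rho$ we obtain $\#\cF''\le\frac12\#\cF'$. We take $\cF'\setminus\cF''$ as a class, with $E_\gamma=\gamma\setminus G_\gamma$, and repeat the argument with $\cF''$ in place of $\cF'$. Starting from $\cF'=\cF$, the process ends after at most $1+\log_2\#\cF\le1+2\log_2(1/\rho)$ steps.\qed

\end{document}
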